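# A classification of the PARALIND models that have an optimal solution for every data array

Claude

*Autonomous unpublished manuscript*

**Abstract**

A PARALIND model is a Candecomp/Parafac (CP) model whose loading vectors satisfy prescribed linear dependencies or, equivalently, a Tucker3 model with a fixed core array. The least squares problem for CP need not have an optimal solution. We determine which PARALIND models, real or complex, are free of this defect. Suppose that the core has full multilinear rank and that the data array is at least as large as the core in each mode. Then an optimal solution exists for all data if and only if, after a change of basis in each mode, the core is the $3\times3\times3$ alternating array or a staircase core. Staircase cores are CONFAC cores described by an explicit class of tripartite graphs. The same list gives all arrays that are minimal under degeneration among the arrays of full multilinear rank. In a model on the list, a component matrix of full column rank with at least two columns is never essentially unique, and never partially unique with respect to two or more blocks. We derive consequences for constrained Tucker3 models and block decompositions.

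Keywords: PARALIND, CONFAC, Tucker3, best approximation, diverging components, degeneration, uniqueness.

AMS subject classifications: 15A69, 14L30, 62H25

## 1 Introduction

The Candecomp/Parafac (CP) model goes back to Hitchcock [15], Carroll and Chang [6], and Harshman [14]. It represents an $I\times J\times K$ array as

$$\mathcal X=\sum_{r=1}^R a_r\circ b_r\circ c_r+\mathcal E, \tag{1.1}$$

where $\circ$ is the outer product and the vectors are chosen to minimize the Frobenius norm of $\mathcal E$. Under mild conditions the fitted array determines these vectors up to order and scale (Kruskal [20]). However, the minimum need not be attained (De Silva and Lim [10], Stegeman [21]). In that case, components diverge as the fit approaches its infimum (Krijnen, Dijkstra and Stegeman [19]).

The Tucker3 model [25] is

$$\mathcal X=(A,B,C)\cdot\mathcal G+\mathcal E,\qquad (A,B,C)\cdot\mathcal G=\sum_{i,j,k}g_{ijk}\,a_i\circ b_j\circ c_k, \tag{1.2}$$

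with a core array $\mathcal G$ of size $R_1\times R_2\times R_3$. When the core is free, the situation is the reverse of that for CP. An optimal solution always exists, but at most the column spaces of $A$, $B$ and $C$ are identified.

In between are the PARALIND models of Bro, Harshman, Sidiropoulos and Lundy [5]. These are CP models with component matrices $A\Psi$, $B\Phi$ and $C\Omega$, for given constraint matrices $\Psi$, $\Phi$ and $\Omega$. If the columns of the constraint matrices are standard unit vectors, one obtains the CONFAC models of de Almeida, Favier and Mota [1]. A PARALIND model is (1.2) with the fixed core $\mathcal G=\sum_r\psi_r\circ\phi_r\circ\omega_r$, and every core arises in this way.

Stegeman and de Almeida [22] give conditions under which a PARALIND component matrix is essentially or partially unique; see also Stegeman and Lam [24]. In [22], nonexistence of an optimal solution is named as a serious problem that PARALIND may inherit from CP, and is then set aside. This leaves two questions. Which dependency patterns guarantee an optimal solution? And can such a pattern also give uniqueness?

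In this paper, we answer both questions for cores of full multilinear rank and data arrays that are at least as large as the core. The cores that guarantee an optimal solution form one explicit infinite family, which we call staircase cores, together with a single exception of size $3\times3\times3$ (Theorem 3.3). For none of them can a component matrix of full column rank be split into two or more identified blocks (Theorem 6.2). The main step is to show that every array of full multilinear rank has a core from this list as a limit of its basis transformations (Theorem 3.4).

Earlier existence results concern particular models. Nonexistence for block decompositions is treated by De Lathauwer and Nion [9] and by Goulart and Comon [13]. The generalized Schur decomposition used by Stegeman and De Lathauwer [23] always has an optimal solution, and it turns out to be a staircase model.

Some cases of Theorem 3.4 are also known. Size $2\times2\times2$ follows from the orbit classification in [10]. For $n\times n\times n$ arrays with a nonsingular combination of slices in two modes, it follows from Bläser and Lysikov [2]. Gesmundo and Zuiddam [12] settle size $3\times3\times3$ over algebraically closed fields, and the exceptional core already appears there. Related work by Holtrup and Zuiddam [16] concerns the arrays of full multilinear rank with the most symmetries. We know of no earlier classification for all sizes.

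Section 2 translates the existence problem into a property of the core. Section 3 defines staircase cores and states the classification, which is proven in Sections 4 and 5. Section 6 deals with uniqueness. Section 7 gives a test and examples, and Section 8 treats constrained Tucker3 models and block decompositions. We close with a discussion in Section 9.

## 2 Well-posed models and minimal cores

We work over $\mathbb F=\mathbb R$ or $\mathbb C$, and all norms are Frobenius norms. The matrices $A$, $B$ and $C$ are unconstrained. We call $(A,B,C)\cdot\mathcal G$ a *fitted array*.

An $R_1\times R_2\times R_3$ array is *concise* if it has full multilinear rank, that is, if its slices are linearly independent in each mode. Every nonzero core equals $(P,Q,S)\cdot\mathcal G_0$ with $\mathcal G_0$ concise and $P,Q,S$ of full column rank. Both cores have the same fitted arrays, so it suffices to study concise cores.

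The arrays $(P,Q,S)\cdot\mathcal G$ with $P,Q,S$ nonsingular are *equivalent* to $\mathcal G$, and they form its *orbit*. We say that $\mathcal G$ *degenerates* to each array in the closure of its orbit. This relation is transitive.

We use two standard facts. An orbit is semialgebraic, so its closure minus the orbit itself has smaller dimension [3, Proposition 2.8.13]. Consequently the orbit is locally closed, and the map $(P,Q,S)\mapsto(P,Q,S)\cdot\mathcal G$ is open as a map onto the orbit.

**Definition 2.1** *A core is* well-posed for size $I\times J\times K$ *if (1.2), with this core fixed, has an optimal solution for every data array of that size. It is* well-posed *if this holds for all sizes. A concise core is* minimal *if every concise array to which it degenerates is equivalent to it.*

A core is well-posed for a given size if and only if its fitted arrays of that size form a closed set.

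The next lemma says that only concise limits matter. It is a version with norms of the unrestriction principle of Jagiełła and Jelisiejew [17], who attribute the CP case to Buczyński.

**Lemma 2.2** *Let $\mathcal X_n$ be a bounded sequence in the orbit of a concise array $\mathcal G$. Along a subsequence, $\mathcal X_n=(P_n,Q_n,S_n)\cdot\mathcal H_n$, where the matrices are bounded and the arrays $\mathcal H_n$ lie in the orbit and converge to a concise array.*

**Proof.** Orthonormalize the slices in modes 1, 2 and 3, in this order. This gives nonsingular matrices with

$$\mathcal X_n=(P_n,\mathrm{Id},\mathrm{Id})\cdot\mathcal X_n',\qquad \mathcal X_n'=(\mathrm{Id},Q_n,\mathrm{Id})\cdot\mathcal X_n'',\qquad \mathcal X_n''=(\mathrm{Id},\mathrm{Id},S_n)\cdot\mathcal H_n .$$

Here $\|P_n\|=\|\mathcal X_n\|$, $\|Q_n\|^2=R_1$, $\|S_n\|^2=R_2$ and $\|\mathcal H_n\|^2=R_3$. Pass to a subsequence with limits $P,Q,S,\mathcal H$. The arrays $(\mathrm{Id},Q,S)\cdot\mathcal H$, $(\mathrm{Id},\mathrm{Id},S)\cdot\mathcal H$ and $\mathcal H$ have orthonormal slices in modes 1, 2 and 3, respectively. Multiplication by matrices cannot increase the rank in any mode. Hence $\mathcal H$ is concise. □

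**Proposition 2.3** *For a concise core $\mathcal G$, the following are equivalent.*

*(i) $\mathcal G$ is well-posed.*

*(ii) $\mathcal G$ is well-posed for some size with $I\ge R_1$, $J\ge R_2$ and $K\ge R_3$.*

*(iii) $\mathcal G$ is minimal.*

*(iv) There is a constant $\kappa$ such that every fitted array $\mathcal X$, of any size, has a representation with $\|A\|\,\|B\|\,\|C\|\le\kappa\|\mathcal X\|$.*

**Proof.** Clearly, (i) implies (ii). Assume (ii), and let $\mathcal G$ degenerate to a concise $\mathcal H$. After padding with zeros, $\mathcal H$ is a limit of fitted arrays and hence a fitted array. Deleting the extra rows of the component matrices gives $\mathcal H=(A,B,C)\cdot\mathcal G$ with square matrices. They are nonsingular because $\mathcal H$ is concise. This proves (iii).

Assume (iii), and first consider arrays in the orbit. If no $\kappa$ works for them, there are $\mathcal X_n$ of norm 1 in the orbit all of whose representations satisfy $\|A\|\|B\|\|C\|\ge n$. Apply Lemma 2.2. By (iii), the limit of $\mathcal H_n$ lies in the orbit. Since the orbit map is open, the $\mathcal H_n$ are obtained from $\mathcal G$ by bounded matrices. The same then holds for the $\mathcal X_n$, a contradiction.

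Every fitted array of size $R_1\times R_2\times R_3$ is a limit of arrays in the orbit. We may rescale their representations so that $\|A\|=\|B\|=\|C\|$, and then the bound passes to the limit. Other sizes reduce to this one by using orthonormal bases of the column spaces of $A,B,C$ and padding with zeros. This proves (iv).

Finally, (iv) and the same rescaling show that the fitted arrays of each size form a closed set. This is (i). □

A failure of minimality also affects nearby data. Suppose $\mathcal G$ degenerates to a concise inequivalent $\mathcal H$, and fix any $\beta>0$. The fitted arrays with $\|A\|\|B\|\|C\|\le\beta$ form a compact set that misses $\mathcal H$. So, for all data close enough to $\mathcal H$, every solution whose fit is close enough to the infimum has $\|A\|\|B\|\|C\|>\beta$.

## 3 Staircase cores and the classification

From now on, juxtaposition of vectors from different modes denotes their outer product, with the factors placed in the order of their modes.

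By a *graph* we mean a finite simple graph $\Gamma$ with at least one edge and no isolated vertices, whose vertices are divided into classes $V_1,V_2,V_3$ with no edge inside a class. One class may be empty. We write $N(s)$ for the set of neighbors of a vertex $s$.

**Definition 3.1** *Let mode $n$ have a basis consisting of a vector $e_s$ for each $s\in V_n$ and a vector $e_{st}$ for each edge $st$ with no endpoint in $V_n$. The* graph core *of $\Gamma$ is*

$$\mathcal G_\Gamma=\sum_{\text{edges }st}e_s\,e_t\,e_{st}. \tag{3.1}$$

The fitted arrays are $\sum x_sx_tx_{st}$, where the *vertex vectors* $x_s$ and *edge vectors* $x_{st}$ are the columns of $A$, $B$ and $C$. This is a CONFAC model in which every term has a vector that occurs in no other term. Two terms of (3.1) share at most one vector. Hence the slices in each mode have disjoint nonempty supports, and $\mathcal G_\Gamma$ is concise.

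The following substitutions leave $\mathcal G_\Gamma$ unchanged. First, for any vertex $s$ and $\lambda\neq0$,

$$e_s\to\lambda e_s,\qquad e_{st}\to\lambda^{-1}e_{st}\quad(t\in N(s)). \tag{3.2}$$

Second, if $s\ne s'$ lie in the same class and $N(s')\subseteq N(s)$,

$$e_{s'}\to e_{s'}+\lambda e_s,\qquad e_{st}\to e_{st}-\lambda e_{s't}\quad(t\in N(s')). \tag{3.3}$$

Third, if $t,t'\in N(s)$ lie in different classes,

$$e_{st}\to e_{st}+\lambda e_{t'},\qquad e_{st'}\to e_{st'}-\lambda e_t. \tag{3.4}$$

The same substitutions may be applied to the vectors $x$ of a fitted array.

**Definition 3.2** *A graph is a* staircase *if, for any two vertices $s,s'$ in the same class, either*

*(a) $N(s)$ and $N(s')$ are nested, i.e. one contains the other, or*

*(b) every vertex of $N(s)$ is adjacent to every vertex of $N(s')$.*

*A* staircase core *is the graph core of a staircase.*

When one class is empty, only (a) can occur, and the edges form a Young diagram. This explains the name. We record two properties of staircases.

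(S1) If two vertices of the same class have neighbors in a common class, then their neighborhoods are nested. Indeed, (b) would require an edge inside a class.

(S2) A staircase is connected. Indeed, any two edges have endpoints in a common class, and these endpoints are equal or are joined by a path of length two or three.

Let $\mathcal D$ be the alternating array

$$\mathcal D=\sum_{\pi\in S_3}\operatorname{sign}(\pi)\;e_{\pi(1)}\circ e_{\pi(2)}\circ e_{\pi(3)}. \tag{3.5}$$

In each mode, its slices span the $3\times3$ skew-symmetric matrices. None of these has rank 1, so $\mathcal D$ is not equivalent to a graph core.

**Theorem 3.3** *Let $\mathcal G$ be a real or complex concise $R_1\times R_2\times R_3$ core, and let $I\ge R_1$, $J\ge R_2$, $K\ge R_3$. The PARALIND model with core $\mathcal G$ has an optimal solution for every $I\times J\times K$ data array if and only if $\mathcal G$ is equivalent to a staircase core or to $\mathcal D$. These are exactly the minimal cores, and they are well-posed for all sizes.*

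Sufficiency is proven in Section 4. By Proposition 2.3, necessity follows from the next result, which is proven in Section 5.

**Theorem 3.4** *Every real or complex concise array degenerates to a staircase core of the same size or, if its size is $3\times3\times3$, possibly to $\mathcal D$ instead.*

## 4 Sufficiency of the existence condition

For staircases we use the principle that a family of linear spaces of constant dimension over a compact set has a closed union; compare Kempf [18]. The point is that condition (b) keeps the dimension constant when two vertex vectors become proportional.

**Proposition 4.1** *Every staircase core is well-posed.*

**Proof.** By Proposition 2.3, it suffices to consider size $R_1\times R_2\times R_3$. Call a choice $x=(x_s)$ of vertex vectors *admissible* if all $x_s$ have norm 1, and $x_s\perp x_{s'}$ whenever $s\neq s'$ lie in the same class and have nested neighborhoods. The admissible choices form a product of three compact sets, one for each class.

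Every fitted array has a representation with admissible $x$. To see this, go through each class in order of nonincreasing degree. When $s'$ is reached, the earlier vertices $s$ to which it must be orthogonal satisfy $N(s)\supseteq N(s')$. By (S1), their vectors are already orthonormal. Use (3.3) to make $x_{s'}$ orthogonal to them, and (3.2) to normalize it. If $x_{s'}$ has become zero, set all $x_{s't}$ to zero and replace $x_{s'}$ by any unit vector orthogonal to them.

For admissible $x$, let $T_x$ be the linear map that sends the edge vectors to the fitted array. We claim that its rank does not depend on $x$. Use the letters $a,b,c$ for vertices in $V_1,V_2,V_3$, and put

$$P=\operatorname{span}\{x_bx_c: bc\text{ an edge}\},\qquad W=(\mathbb F^{R_2}\otimes\mathbb F^{R_3})/P.$$

Let $W_a$ be the image in $W$ of

$$\sum_{b\in N(a)}x_b\otimes\mathbb F^{R_3}+\sum_{c\in N(a)}\mathbb F^{R_2}\otimes x_c .$$

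The range of $T_x$ contains $\mathbb F^{R_1}\otimes P$. Modulo this space, it equals $\sum_a x_a\otimes W_a$. We show that this sum is direct.

Suppose $\sum_a x_a\otimes w_a=0$ with $w_a\in W_a$. If $a$ has neighbors in both other classes, then by (S1) $x_a$ is orthogonal to all other vertex vectors of its class, and $w_a=0$. The remaining vertices form a set $V'$ with neighbors only in $V_2$ and a set $V''$ with neighbors only in $V_3$. Within each set, the vectors are orthonormal. So we are done if one of the sets is empty.

Otherwise, let $N'$ and $N''$ be the sets of all neighbors of $V'$ and $V''$. By (b), every vertex of $N'$ is adjacent to every vertex of $N''$. By (S1), the $x_b$ for which $b$ has a neighbor in $V_3$ are orthonormal, and so are the $x_c$ for which $c$ has a neighbor in $V_2$. Extend both families to bases.

In these bases, $P$ consists of the matrices supported on the edges $bc$. The spaces $\sum_{a\in V'}W_a$ and $\sum_{a\in V''}W_a$ come from the matrices supported on the rows $N'$ and on the columns $N''$, respectively. All positions common to these rows and columns are edges. Hence the two subspaces of $W$ intersect trivially. It follows that $\sum_{a\in V'}x_a\otimes w_a$ and $\sum_{a\in V''}x_a\otimes w_a$ are both zero, and so all $w_a$ are zero.

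We obtain

$$\operatorname{rank}T_x=R_1\dim P+\sum_a\dim W_a .$$

This does not involve the vertex vectors of class $V_1$. By symmetry, the rank is also unaffected by changing those of $V_2$ or of $V_3$. This proves the claim.

By compactness, the smallest nonzero singular value of $T_x$ is bounded away from zero. A convergent sequence of fitted arrays therefore has bounded representations, and its limit is a fitted array. □

**Proposition 4.2** *The core $\mathcal D$ is well-posed.*

**Proof.** We show that $\mathcal D$ is minimal. If an array with frontal slices $H_k$ is equivalent to $\mathcal D$, then there is a nonsingular $L$ such that all $H_kL$ are skew-symmetric. The matrices $L^{-T}H_k$ are then skew-symmetric too.

Let a sequence of such arrays converge to a concise $\mathcal H$. Along a subsequence, $L/\|L\|$ and $L^{-1}/\|L^{-1}\|$ converge to nonzero matrices $L_0$ and $L_1$. Their product is a multiple of the identity. For the slices of $\mathcal H$, all $H_kL_0$ and $L_1^TH_k$ are skew-symmetric.

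If $L_0$ is singular, then $L_0L_1=0$, so $L_0$ or $L_1$ has rank 1. A skew-symmetric matrix of rank at most 1 is zero. Thus $H_kL_0=0$ for all $k$, or $L_1^TH_k=0$ for all $k$. Both contradict conciseness. Hence $L_0$ is nonsingular, the $H_kL_0$ form a basis of the skew-symmetric matrices, and $\mathcal H$ is equivalent to $\mathcal D$. □

## 5 Necessity of the existence condition

We prove Theorem 3.4 by removing one slice, degenerating what remains, and analyzing the removed slice.

### 5.1 Three lemmas

The first case in the next proof is the shifting operation of Erdős, Ko and Rado [11]. The other two cases are variants of the standard example of diverging CP components [10].

**Lemma 5.1** *Every graph core degenerates to a staircase core.*

**Proof.** Suppose $\Gamma$ is not a staircase. We construct a graph $\Gamma'$ such that $\mathcal G_\Gamma$ degenerates to $\mathcal G_{\Gamma'}$. It will have fewer vertices, or the same vertices and a larger sum of squared degrees. Such steps cannot continue indefinitely, so this proves the lemma.

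We write $f$ for the basis vectors of $\mathcal G_{\Gamma'}$ and express the $e$'s in the $f$'s, using a parameter $\tau$. A vector that is not listed is replaced by the $f$ of the corresponding vertex or edge of $\Gamma'$. Each substitution is invertible in each mode for $\tau\ne0$, and we let $\tau\to0$.

*Case 1: two vertices $s,s'$ of one class have neighborhoods that intersect and are not nested.* Obtain $\Gamma'$ by replacing the edge $s't$ by $st$ for each $t\in N(s')\setminus N(s)$. No vertex becomes isolated, and the sum of squared degrees increases. Put $e_{s'}=f_s+\tau f_{s'}$ and, for each common neighbor $t$,

$$e_{s't}=\tau^{-1}f_{s't},\qquad e_{st}=f_{st}-\tau^{-1}f_{s't}.$$

For a common neighbor, the terms of $st$ and $s't$ add up to $f_sf_tf_{st}+f_{s'}f_tf_{s't}$. The term of a replaced edge tends to $f_sf_tf_{st}$. So the limit is $\mathcal G_{\Gamma'}$.

Now assume that Case 1 applies to no pair. Then there are $s,s'$ in one class with disjoint neighborhoods, and nonadjacent vertices $t\in N(s)$ and $t'\in N(s')$.

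*Case 2: $t$ and $t'$ lie in different classes.* Obtain $\Gamma'$ by merging $s'$ into $s$ and adding the edge $tt'$. Put

$$e_{s'}=f_s+\tau f_{tt'},\qquad e_{st}=f_{st}-\tau^{-1}f_{t'},\qquad e_{s't'}=f_{st'}+\tau^{-1}f_t .$$

The terms of $st$ and $s't'$ add up to

$$f_sf_tf_{st}+f_sf_{t'}f_{st'}+f_tf_{t'}f_{tt'}+O(\tau).$$

The other terms tend to the other terms of $\mathcal G_{\Gamma'}$.

*Case 3: $t$ and $t'$ lie in the same class.* Neither $st'$ nor $s't$ is an edge. So $N(t)$ and $N(t')$ are not nested, and hence they are disjoint. Merge $s'$ into $s$ and $t'$ into $t$. The only edges that are identified are $st$ and $s't'$. Obtain $\Gamma'$ by also adding a vertex $z$ in the third class, adjacent to $s$ and $t$. Put

$$e_{s'}=f_s+\tau f_{tz},\qquad e_{t'}=f_t+\tau f_{sz},\qquad e_{s't'}=\tau^{-1}f_z,\qquad e_{st}=f_{st}-\tau^{-1}f_z .$$

The terms of $st$ and $s't'$ add up to

$$f_sf_tf_{st}+f_sf_zf_{sz}+f_tf_zf_{tz}+O(\tau),$$

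and again the limit is $\mathcal G_{\Gamma'}$. In Cases 2 and 3, the number of vertices drops by one. □

A *cell* of an array is the position of a nonzero entry, regarded as a set of three basis vectors. The *support* is the set of cells. It is *free* if any two cells share at most one vector, and *independent* if the indicator vectors of the cells are linearly independent. A graph core has a free and independent support. An array with free support is concise as soon as every basis vector lies in a cell.

A *permutation block* is a set of six cells $\{u_{\pi(1)},v_{\pi(2)},w_{\pi(3)}\}$, $\pi\in S_3$, on nine distinct basis vectors. Each of these vectors lies in exactly one even and one odd cell of the block. This gives a linear relation between the indicator vectors.

**Lemma 5.2** *A concise array with free support degenerates to a graph core in each of the following cases.*

*(i) The support is independent.*

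*(ii) The support contains a permutation block, the relation of this block is the only linear relation up to scale, and some cell outside the block contains one of its nine vectors.*

**Proof.** Give each basis vector an integer weight $m$ and multiply it by $\tau^m$. If all cells have nonnegative total weight, then the limit for $\tau\to0$ deletes exactly the cells with positive total. Any rational totals that respect the linear relations between the indicator vectors can be realized, up to a common positive factor.

In case (i), we can therefore delete any set of cells. Keep a smallest set of cells that covers all basis vectors. Each remaining cell has a vector that lies in no other remaining cell. Choose one such vector as its edge vector, and rescale it to make the entry equal to 1. Take all other basis vectors as vertices. Since the support is free, different cells give different edges. The result is a graph core.

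In case (ii), take a vector of the block that also lies in an outside cell. Assign total 1 to the even and the odd cell of the block that contain it, and total 0 to all other cells. This respects the relation, so these two cells can be deleted. They share only the chosen vector, so all basis vectors remain covered. The new support is independent, and (i) applies. □

The last lemma is similar in spirit to the results on generic restrictions in [7].

**Lemma 5.3** *Let $\mathcal G$ be concise with $2\le R_1,R_2\le R_3$. After a change of basis in mode 3, the first $R_3-1$ frontal slices of $\mathcal G$ form a concise array.*

**Proof.** Take a nonzero $w\in\mathbb F^{R_3}$ as the last basis vector. Deleting the last frontal slice lowers the mode-1 rank only if a nontrivial combination of the mode-1 slices has the form $vw^T$. Here $v\neq0$, because $\mathcal G$ is concise. Call such a $w$ bad for mode 1.

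Suppose $w_0,\dots,w_{R_3}$ are bad for mode 1 and any $R_3$ of them are linearly independent. The corresponding matrices $v_iw_i^T$, $i\ge1$, are linearly independent. Since $R_1\le R_3$, they span the space of mode-1 slices. Write $v_0w_0^T=\sum_i\mu_iv_iw_i^T$ and $w_0=\sum_i\lambda_iw_i$. All $\lambda_i$ are nonzero, and $\lambda_iv_0=\mu_iv_i$. Thus all $v_i$ are proportional, which contradicts $R_2\ge2$.

The same argument applies to mode 2. Among $2R_3+1$ vectors in general position, at least one is therefore bad for neither mode. □

### 5.2 Proof of Theorem 3.4

We use induction on $R_1+R_2+R_3$. By Lemma 5.1, it is enough to reach a graph core or $\mathcal D$. If some $R_n$ equals 1, then $\mathcal G$ is a nonsingular matrix and is equivalent to the graph core of a star. Otherwise, permute the modes so that $R_3$ is largest, and let $\mathcal G'$ be the concise subarray given by Lemma 5.3.

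An array with independent frontal slices is determined, up to a change of basis in mode 3, by the span of these slices. Convergence of spans means convergence of suitable bases. By induction, a sequence of transformations in modes 1 and 2 makes the span of $\mathcal G'$ converge to the span $M$ of a staircase core or of $\mathcal D$. Apply the same transformations to $\mathcal G$. The set of subspaces of dimension $R_3$ is compact, so along a subsequence the span of $\mathcal G$ converges to

$$M+\mathbb FY\qquad\text{for some matrix }Y\notin M. \tag{5.1}$$

Every array with a span of this form is concise, since $M$ already gives full rank in modes 1 and 2. We may therefore assume that $\mathcal G$ has span (5.1). We write $w$ for the basis vector of mode 3 that belongs to the slice $Y$.

We may change $Y$ by an element of $M$. We may also transform it in modes 1 and 2 by maps that preserve $M$, rescale it, and pass to a limit outside $M$.

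*The case where $M$ comes from $\mathcal D$.* Here $M$ is the space of skew-symmetric matrices, so we may take $Y$ symmetric. Congruences preserve $M$, and after a congruence $y_{11}\neq0$. Congruence by $\operatorname{diag}(1,\tau,\tau)$ then leads to $Y=e_1e_1^T$. Now Lemma 5.2(ii) applies.

*The case where $M$ comes from a staircase $\Gamma$.* Give the vertices $a\in V_1$, $b\in V_2$, $c\in V_3$ integer weights $\alpha_a,\beta_b,\gamma_c$. Give each edge vector minus the sum of the weights of its endpoints. By (3.2), multiplying each basis vector by $\tau$ to the power of its weight preserves $M$. The products of a mode-1 and a mode-2 basis vector have the following weights.

| Product | Weight |
|---|---|
| $e_ae_b$ | $\alpha_a+\beta_b$ |
| $e_ae_{a'c}$ | $\alpha_a-\alpha_{a'}-\gamma_c$ |
| $e_{bc}e_{b'}$ | $\beta_{b'}-\beta_b-\gamma_c$ |
| $e_{bc}e_{ac'}$ | $-\alpha_a-\beta_b-\gamma_c-\gamma_{c'}$ |

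Choose the weights so that different linear forms in this table take different values. Then different products have the same weight in only two situations. The products $e_te_{tc}$, $t\in N(c)$, all have weight $-\gamma_c$. And $e_{bc}e_{ac'}$ has the same weight as $e_{bc'}e_{ac}$, when all four edges exist.

Split $Y$ into parts of constant weight and discard the parts that lie in $M$. After rescaling, the limit for $\tau\to0$ is the remaining part of lowest weight. So we may assume that $Y$ has constant weight. There are three possibilities.

**(1)** $Y=\sum_{t\in N(c)}y_t\,e_te_{tc}$. The slice of $c$ is $\sum_te_te_{tc}$, so the $y_t$ are not all equal. Subtract a multiple of this slice so that both $N_0=\{t:y_t=0\}$ and $N_1=\{t:y_t\ne0\}$ are nonempty. For $t\in N_1$, multiply $e_{tc}$ by $\tau/y_t$, and multiply $w$ by $\tau^{-1}$. The vectors $e_{tc}$ occur only in the slice of $c$ and in $Y$. These two slices tend to

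$$\sum_{t\in N_0}e_te_{tc}\qquad\text{and}\qquad\sum_{t\in N_1}e_te_{tc}.$$

The limit is the graph core obtained by splitting $c$ into two vertices.

**(2)** $Y$ is a multiple of a single product that is not of the form $e_te_{tc}$. Since $Y\notin M$, this product is also not $e_ae_b$ for an edge $ab$. So its two vectors lie in no common cell of $\mathcal G_\Gamma$, and the support of $\mathcal G$ is free. It is independent because only the new cell contains $w$. Lemma 5.2(i) applies.

**(3)** $Y=\mu\,e_{bc}e_{ac'}+\nu\,e_{bc'}e_{ac}$ with $c\ne c'$ and $\mu\nu\ne0$. The support of $\mathcal G$ is free. The two new cells and the cells of the edges $ac,ac',bc,bc'$ form a permutation block on the vectors

$$(e_a,e_{bc},e_{bc'}),\qquad(e_b,e_{ac},e_{ac'}),\qquad(w,e_{c'},e_c).$$

There is no other linear relation, because deleting one new cell leaves an independent set. If an outside cell meets the block, Lemma 5.2(ii) applies.

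If no outside cell meets the block, then by (S2) these four edges are all of $\Gamma$. In that case $M$ is spanned by

$$e_ae_{ac}+e_{bc}e_b\qquad\text{and}\qquad e_ae_{ac'}+e_{bc'}e_b .$$

The substitution $e_{bc}\to e_{bc}+\tau^{-1}e_{bc'}$, $e_{ac}\to e_{ac}+\tau^{-1}e_{ac'}$ preserves $M$ and sends $Y$ to

$$Y+\tau^{-1}(\mu+\nu)\,e_{bc'}e_{ac'} .$$

If $\mu+\nu\neq0$, multiplying by $\tau$ and taking the limit leads to possibility (2). If $\mu+\nu=0$, use the bases $(e_a,e_{bc},e_{bc'})$ and $(-e_b,e_{ac},e_{ac'})$ in modes 1 and 2. The three slices are then a basis of the skew-symmetric matrices, and $\mathcal G$ is equivalent to $\mathcal D$.

This proves Theorem 3.4, and with it Theorem 3.3. □

## 6 Essential and partial uniqueness in well-posed models

We use the definitions of [22]. An *alternative solution* is a triple $(\bar A,\bar B,\bar C)$ with the same fitted array as $(A,B,C)$. Given a partition of its columns into blocks, $A$ is *partially unique* if every alternative $\bar A$ equals $A$ times a block permutation matrix times a nonsingular block-diagonal matrix. For blocks that are single columns, this is *essential uniqueness*.

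Let $\mathfrak g(\mathcal G)$ be the space of solutions $(Z_1,Z_2,Z_3)$ of the linear system

$$(Z_1,\mathrm{Id},\mathrm{Id})\cdot\mathcal G+(\mathrm{Id},Z_2,\mathrm{Id})\cdot\mathcal G+(\mathrm{Id},\mathrm{Id},Z_3)\cdot\mathcal G=0. \tag{6.1}$$

This is the Lie algebra of the group of nonsingular triples that fix $\mathcal G$. Each element gives the alternative solutions $(A\exp(\lambda Z_1),B\exp(\lambda Z_2),C\exp(\lambda Z_3))$.

**Lemma 6.1** *Let $\mathcal G$ be concise and well-posed. Then $\mathbb F^{R_1}$ is not the direct sum of two nonzero subspaces that are invariant under all $Z_1$ occurring in $\mathfrak g(\mathcal G)$.*

**Proof.** The statement is invariant under equivalence, so Theorem 3.3 leaves two cases. The space $\mathfrak g(\mathcal D)$ contains $(Z,Z,Z)$ for every $Z$ with trace zero. These matrices have no common invariant subspace other than $0$ and $\mathbb F^3$.

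Next, let $\mathcal G=\mathcal G_\Gamma$ for a staircase $\Gamma$, and suppose we have two invariant summands. The derivatives of (3.2)–(3.4) lie in $\mathfrak g(\mathcal G)$. A generic combination of those of (3.2) is diagonal with distinct entries in mode 1. So each summand is spanned by basis vectors. Call two basis vectors *linked* if (3.3) or (3.4) adds a multiple of one to the other. Linked vectors lie in the same summand. It suffices to show that links connect all basis vectors of mode 1.

If there is no edge between $V_2$ and $V_3$, then all neighborhoods in $V_1$ are nested, and (3.3) links all $e_a$.

Otherwise, among the vertices of $V_2$ with a neighbor in $V_3$, let $b_0$ have the largest neighborhood. Define $c_0\in V_3$ likewise. By (S1), if $bc$ is an edge, then so are $b_0c$ and $b_0c_0$. Hence (3.3) connects $e_{bc}$ to $e_{b_0c}$ and then to $e_{b_0c_0}$.

Finally, take $a\in V_1$. By symmetry, assume that it has a neighbor $b\in V_2$. By the choice of $b_0$, either $N(b)\subseteq N(b_0)$, or the pair $b,b_0$ satisfies (b) of Definition 3.2. So $a$ is adjacent to $b_0$ or to $c_0$. In both cases, (3.4) links $e_a$ to $e_{b_0c_0}$. □

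**Theorem 6.2** *Let $(A,B,C)$ be a PARALIND solution with a concise core. Suppose that $A$ has full column rank and is partially unique with respect to two or more blocks, or is essentially unique with $R_1\ge2$. Then, for every size with $I\ge R_1$, $J\ge R_2$ and $K\ge R_3$, there is a data array for which the model has no optimal solution. The same holds with $B$ or $C$ in place of $A$.*

**Proof.** Let $(Z_1,Z_2,Z_3)\in\mathfrak g(\mathcal G)$. Since $A$ has full column rank, each $\exp(\lambda Z_1)$ is a block permutation matrix times a block-diagonal matrix. For small $\lambda$ it is close to the identity, and so it is block-diagonal. Hence $Z_1$ is block-diagonal. By Lemma 6.1 the core is not well-posed, and Proposition 2.3 gives the result. □

In particular, Theorem 6.2 covers every concise core that satisfies the conditions of Theorem 4.2 or Theorem 6.2 of [22] with at least two columns or blocks.

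A well-posed model can still identify more than the three column spaces. The next result describes a weaker kind of uniqueness for graph cores. Its assumption on $\Gamma$ can always be arranged, because a vertex of degree one may exchange roles with its edge vector.

**Proposition 6.3** *Let $\Gamma$ be a graph in which no vertex has two neighbors of degree one that lie in different classes. Let $(A,B,C)$ be a solution with core $\mathcal G_\Gamma$ and component matrices of full column rank. For each vertex $s$, put*

$$U_s=\operatorname{span}\{x_{s'}:\ s'\text{ in the class of }s,\ N(s')\supseteq N(s)\}. \tag{6.2}$$

*After column permutations that leave the core unchanged, every alternative solution has the same subspaces $U_s$.*

**Proof.** See the Appendix. □

By (3.2) and (3.3), no proper subspace of $U_s$ contains all alternatives for $x_s$.

## 7 A test and examples

The condition of Theorem 3.3 involves an unknown change of basis. This basis can be found from the null space (6.1) and three eigendecompositions.

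**Proposition 7.1** *Let $\mathcal G$ be concise and not equivalent to $\mathcal D$, and let $(Z_1,Z_2,Z_3)$ be a generic element of $\mathfrak g(\mathcal G)$. Then $\mathcal G$ is well-posed if and only if each $Z_n$ has distinct eigenvalues and $\mathcal G$, written in the three bases of complex eigenvectors, has the support of a staircase core.*

**Proof.** See the Appendix. □

The excluded case is easily recognized. A concise $3\times3\times3$ array with frontal slices $G_k$ is equivalent to $\mathcal D$ if and only if the linear conditions that all $G_kL$ be skew-symmetric have a nonsingular solution $L$.

As a first example, let $V_3$ be empty. The complete bipartite graph gives the Tucker2 model, with fitted slices $AH_kB^T$ and arbitrary $H_k$. If the $i$th vertex of $V_1$ is adjacent to the $j$th vertex of $V_2$ for $i\le j$, then the $H_k$ are upper triangular. This is the generalized Schur model of [23].

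Second, the only staircase of size $2\times2\times2$ is the triangle. Its core is the degenerate term (2.6) of [22]. The two generic real $2\times2\times2$ cores considered there are not well-posed.

Third, we give an example in which (b) occurs. Let $V_1=\{a,a'\}$, and let $V_2$ and $V_3$ have two vertices each. Join $a$ to all of $V_2$, join $a'$ to all of $V_3$, and join all of $V_2$ to all of $V_3$. The core has size $6\times4\times4$, and the fitted arrays are

$$x_a\circ(B_1C_2^T)+x_{a'}\circ(B_2C_1^T)+(\mathrm{Id},B_1,C_1)\cdot\mathcal H. \tag{7.1}$$

Here the matrices $B_n$ and $C_n$ have two columns, and $\mathcal H$ is an arbitrary $I\times2\times2$ array. The first two terms form a decomposition in rank-$(1,2,2)$ terms, which is not well-posed (Corollary 8.2 below). Adding the third term makes the model well-posed. By Proposition 6.3, $x_a$ and $x_{a'}$ are still identified up to scale when the component matrices have full column rank.

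Finally, consider the model of [5] with the constraint matrices (5.6) of [22]. Its fitted arrays are

$$\sum_{f=1}^3a_f\circ\bigl((b_{2f-1}-b_{2f})\circ c_f+b_{2f}\circ c_4\bigr). \tag{7.2}$$

After a change of basis in mode 2, the core is the graph core with edges $a_fc_f$ and $a_fc_4$. Let the component matrices have full column rank. Proposition 6.3 then shows that $A$ is essentially unique, as was proven in [22]. It also shows that $c_4$ is identified up to scale, and the other $c_f$ up to order, scale and multiples of $c_4$. This is the pattern that [22] reports from numerical experiments in its equation (10.1).

By Theorem 6.2, this model is not well-posed when $I\ge3$, $J\ge6$ and $K\ge4$. Two applications of Case 1 in Lemma 5.1 give the staircase in which $a_1$ is adjacent to $c_1,\dots,c_4$, while $a_2$ and $a_3$ are adjacent only to $c_4$. With the core of this staircase as data array, the residual norm has infimum zero, and the infimum is not attained.

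## 8 Existence for constrained Tucker3 models and block decompositions

Theorem 3.4 also applies when the core is estimated subject to constraints, such as a pattern of zeros.

**Corollary 8.1** *Let the core in (1.2) range over any set $\mathscr C$ of $R_1\times R_2\times R_3$ arrays that contains a concise array. Suppose that an optimal solution exists for all data of some size with $I\ge R_1$, $J\ge R_2$ and $K\ge R_3$. Then $\mathscr C$ contains an array equivalent to a staircase core or to $\mathcal D$.*

**Proof.** A concise member of $\mathscr C$ degenerates to an array $\mathcal H$ as in Theorem 3.4. The fitted arrays form a closed set. Padding with zeros and deleting the extra rows gives $\mathcal H=(A,B,C)\cdot\mathcal G$ with $\mathcal G\in\mathscr C$ and square matrices. These are nonsingular because $\mathcal H$ is concise. □

By Theorem 6.2, such a model has solutions with a concise core and component matrices of full column rank in which no component matrix is partially unique with respect to two or more blocks.

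The decomposition in block terms of De Lathauwer [8] is the case of block-diagonal cores.

**Corollary 8.2** *Let $\mathscr C$ be a set of block-diagonal cores with two or more blocks of given sizes, and suppose it contains a concise array. For every size with $I\ge R_1$, $J\ge R_2$ and $K\ge R_3$, there is a data array with no optimal solution.*

**Proof.** Let $\mathcal G\in\mathscr C$ be concise, with blocks $\mathcal G_f$. Consider the part of (6.1) with mode-1 index in block $f$ and the other two indices in block $f'\neq f$. It reads $((Z_1)_{ff'},\mathrm{Id},\mathrm{Id})\cdot\mathcal G_{f'}=0$. Since $\mathcal G_{f'}$ is concise, $(Z_1)_{ff'}=0$. So every $Z_1$ is block-diagonal, and $\mathcal G$ is not well-posed by Lemma 6.1. Corollary 8.1 now gives the result. □

## 9 Discussion

We have classified the concise cores for which a PARALIND model has an optimal solution for all data arrays. Up to equivalence, all of them except $\mathcal D$ are CONFAC cores. Their fitted arrays have representations whose size is bounded in terms of the array, so diverging components can always be avoided.

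The price is that no component matrix of full column rank splits into two or more identified blocks. The other type of uniqueness described at the end of [22], in which nested subspaces or some individual columns are identified, does remain available. Example (7.1) shows that it can be enough to identify the columns of interest.

Two questions are left open. First, the necessity part of Theorem 3.3 assumes that the data array is at least as large as the core. For smaller arrays other cores can be well-posed, for instance when every array of that size is a fitted array.

Second, we have not determined how large the set of data without an optimal solution is. For real $2\times2\times2$ data and CP with two components, it has positive volume [10]. For $2\times2\times3$ data and the core whose slices span the symmetric $2\times2$ matrices, it is nonempty but has volume zero, because the orbit of this core is open and dense. It would be useful to know which real cores give an optimal solution for almost all data.

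## Appendix: proofs

We start with an observation over $\mathbb C$. Let $\mathsf A$ be the group of nonsingular triples that fix $\mathcal G_\Gamma$, and let $\mathsf A^\circ$ be its identity component. The diagonal triples in $\mathsf A$ form the torus $\mathsf T$ generated by (3.2).

In each mode, $\mathsf T$ acts on the basis vectors by distinct characters. So a triple that commutes with $\mathsf T$ is diagonal, and $\mathsf T$ is a maximal torus. Likewise, a triple in $\mathsf A$ that normalizes $\mathsf T$ consists of scaled permutation matrices. The underlying permutations preserve the support, and hence they fix $\mathcal G_\Gamma$.

All maximal tori are conjugate under $\mathsf A^\circ$ [4, Corollary 11.3]. It follows that every element of $\mathsf A$ is an element of $\mathsf A^\circ$ times a triple of permutation matrices that fixes $\mathcal G_\Gamma$.

**Proof of Proposition 6.3.** The fitted array has multilinear rank $(R_1,R_2,R_3)$. So every alternative solution has the form $(AP,BQ,CS)$ with $(P,Q,S)\in\mathsf A$; see also [22, Proposition 3.3]. By the observation above and by symmetry, it suffices to prove the following: for $(Z_1,Z_2,Z_3)\in\mathfrak g(\mathcal G_\Gamma)$ and $a\in V_1$, the vector $Z_1e_a$ is a combination of the $e_{a'}$ with $N(a')\supseteq N(a)$.

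In (6.1), the coefficient of a product of three basis vectors receives contributions only from cells that contain at least two of them.

Suppose $t\in N(a)\setminus N(a')$. The coefficient of $e_{a'}e_te_{at}$ receives a contribution only from the cell of $at$. Hence $e_{a'}$ does not occur in $Z_1e_a$.

Next, suppose $e_{bc}$ occurs in $Z_1e_a$ with coefficient $\xi\ne0$. For $t\in N(a)$, the cell of $at$ contributes $\xi$ to the coefficient of $e_{bc}e_te_{at}$. Only the cell of $bc$ can cancel this, and only if $t\in\{b,c\}$. Thus $N(a)\subseteq\{b,c\}$. By symmetry, let $b\in N(a)$. Then $e_{ab}$ occurs in $Z_3e_c$ with coefficient $-\xi$, and the same argument gives $N(c)\subseteq\{a,b\}$.

If $ac$ were an edge, the argument at $a$ would give $e_{ac}$ the coefficient $-\xi$ in $Z_2e_b$, while the argument at $c$ would give it the coefficient $\xi$. So $ac$ is not an edge, and $N(a)=N(c)=\{b\}$. This is excluded by the assumption on $\Gamma$. □

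**Proof of Proposition 7.1.** If $\mathcal G$ is well-posed, we may assume that it is a staircase core. Then $\mathfrak g(\mathcal G)$ contains a triple with distinct eigenvalues in each mode, and so a generic element has this property.

For such an element, consider the triples in $\mathsf A$ that are diagonal in its eigenbases. Their identity component is a torus, and its Lie algebra contains $(Z_1,Z_2,Z_3)$. This torus is conjugate in $\mathsf A$ to a subtorus of $\mathsf T$. Hence, up to order and scale, the eigenvectors are the images of the original basis vectors under an element of $\mathsf A$. In the eigenbases, $\mathcal G$ therefore has the same support up to permutations.

Conversely, suppose $\mathcal G$ has the support of a staircase core in some complex bases. Rescaling the edge vectors makes all nonzero entries equal to 1. So $\mathcal G$ is minimal over $\mathbb C$, which settles the complex case.

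For $\mathbb F=\mathbb R$, let $\mathcal H$ be a real degeneration of $\mathcal G$ as in Theorem 3.4. By minimality over $\mathbb C$, the arrays $\mathcal G$ and $\mathcal H$ are equivalent over $\mathbb C$. The rank of the system (6.1) does not depend on the field, and the real orbit of $\mathcal G$ has dimension $\sum_nR_n^2-\dim\mathfrak g(\mathcal G)$. So the real orbits of $\mathcal G$ and $\mathcal H$ have equal dimension. Since the second lies in the closure of the first, they coincide. Hence $\mathcal G$ is well-posed. □
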